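# Sharp Implicit Regularization of Nesterov Acceleration in Hilbert Spaces, beyond Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study early stopped Nesterov acceleration for learning in Hilbert spaces. Pagliana and Rosasco proved optimal bounds for this method with the square loss and source exponent $r=1/2$. We determine the order of its worst-case excess risk for every $r>0$. We also extend the analysis to smooth generalized self-concordant losses, including the logistic loss, without modifying the algorithm. With momentum $(t-1)/(t+\beta)$ and $q=(\beta+1)/4$, the error after $t$ steps is of order
$$t^{-2r-2\min(r,q)}+t^{2/\gamma}/n,$$
where $\gamma$ is the capacity exponent and, for general losses, $r$ is replaced by $\min(r,1)$. The exponents are sharp, and for least squares no stopping rule improves the resulting rate. The proofs combine spectral estimates on the propagation of gradient errors with an energy inequality.

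## 1 Introduction

In large scale learning, the optimization algorithm determines both the cost of an estimator and its accuracy. Stopping an iteration early regularizes it, and for gradient descent on least squares this effect is well understood [23, 4, 10]. Momentum methods minimize the training error faster, so it is natural to ask whether they also reach a small test error faster.

Pagliana and Rosasco [14] gave a positive answer for least squares: accelerated methods match the accuracy of gradient descent with the square root of its number of iterations. For Nesterov's method [12], their main theorem covers only the source exponent $r=1/2$. They left open the non-attainable case $r<1/2$, the amount of extra smoothness the method can exploit, and other loss functions. The last question requires new tools. The iterates are no longer a spectral filter of the data, and the uniform stability of Nesterov's method can deteriorate exponentially on smooth convex problems [1].

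We address all three questions. For least squares we prove matching upper and lower bounds for every $r>0$. For a class containing the logistic loss and common robust losses, we show that the plain iteration obeys the same bounds for $0<r\le1$. It needs no penalty, projection, averaging or restart. The main step is to show that the nonlinear part of the gradient acts as a summable perturbation of a spectral filter.

## 2 Learning with Nesterov acceleration

Let $\mathcal X$ be a separable Hilbert space and $\rho$ a distribution on $\mathcal X\times\mathbb R$ with $\|x\|\le\kappa$ almost surely. This includes learning with a bounded kernel. Given a loss $\ell$ and an i.i.d. sample $(x_i,y_i)_{i\le n}$, set
$$\mathcal E(w)=\mathbb E\,\ell(y,\langle w,x\rangle),\qquad \hat{\mathcal E}(w)=\frac1n\sum_{i=1}^n\ell(y_i,\langle w,x_i\rangle).$$
We assume that $\mathcal E$ is finite and write $\mathcal R(w)=\mathcal E(w)-\inf_{\mathcal X}\mathcal E$ for the excess risk. Derivatives of $\ell$ refer to its second argument.

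**Assumption 1.** The function $\ell(y,\cdot)$ is $C^3$, with $0\le\ell''\le1$ and $|\ell'''|\le\Lambda\ell''$ for some $\Lambda\ge1$.

The last condition is generalized self-concordance [2]. Examples are $\frac12(a-y)^2$, the logistic loss $\log(1+e^{-ya})$ with $y=\pm1$, and the robust losses $\log\cosh(a-y)$ and $\sqrt{1+(a-y)^2}$.

Starting from $\hat w_{-1}=\hat w_0=0$, Nesterov's iteration is
$$\hat w_{t+1}=\hat v_t-\alpha\nabla\hat{\mathcal E}(\hat v_t),\qquad \hat v_t=\hat w_t+\beta_t(\hat w_t-\hat w_{t-1}),\qquad \beta_t=\frac{t-1}{t+\beta},\tag{1}$$
with $\beta\ge1$ and $0<\alpha\kappa^2<1$. Replacing $x$ by $\sqrt\alpha\,x$ gives the same predictions with unit step, so from now on $\alpha=1$ and $\kappa<1$. We use the exponents
$$q=\frac{\beta+1}4,\qquad p(r)=r+\min(r,q).$$

The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $\kappa,\beta$ and the parameters in the assumptions. They never depend on the sample size, the iteration or the confidence level. For an operator $A$ we write $A_\lambda=A+\lambda I$.

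## 3 Spectral filtering with gradient errors

### 3.1 Propagation of errors

For $s\ge1$, define polynomials in $\sigma$ by $G_{s-1,s}=0$, $G_{s,s}=1$ and
$$G_{t+1,s}=(1-\sigma)\big[(1+\beta_t)G_{t,s}-\beta_tG_{t-1,s}\big],\qquad t\ge s.$$
Since $\beta_1=0$, the usual filter and residual polynomials of (1) are
$$g_t=\sum_{s=1}^tG_{t,s},\qquad r_t=1-\sigma g_t=(1-\sigma)G_{t,1}.$$
Fix $w\in\mathcal X$ and an operator $0\preceq A\preceq\kappa^2I$, and write $\nabla\hat{\mathcal E}(\hat v_{s-1})=A(\hat v_{s-1}-w)+e_s$. By linearity,
$$\hat w_t-w=-r_t(A)w-\sum_{s=1}^tG_{t,s}(A)e_s.\tag{2}$$
Thus $G_{t,s}$ measures the effect at time $t$ of an error made at time $s$.

**Proposition 1.** Let $\omega_t=1+t\sqrt\sigma$. For $1\le s\le t$ and $\sigma\in[0,\kappa^2]$,
$$|G_{t,s}(\sigma)|\lesssim\frac{s}{\omega_s}\Big(\frac{\omega_s}{\omega_t}\Big)^{2q}e^{-\sigma(t-s)/2}.$$

**Proposition 2.** For $r>0$, $t\ge1$ and $\sigma\in[0,\kappa^2]$,
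$$(\sigma+t^{-2})|g_t(\sigma)|\lesssim1,\qquad(\sigma+t^{-2})^r|r_t(\sigma)|\lesssim t^{-p(r)}.\tag{3}$$
If $1/2<r\le1$, $k=\min(r,q)$ and $1\le s\le t$, then also
$$(\sigma+t^{-2})^{1/2}|G_{t,s}(\sigma)|\min(1,s\sqrt\sigma)\lesssim K_{t,s}:=\min\big\{(s/t)^{2k},\ s^{2r}t^{-p(r)}\big\}.\tag{4}$$

The bounds (3) are known from Kindermann [9]. Bound (4) is the one that controls the nonlinearity.

### 3.2 Comparison with Tikhonov regularization

We also need a global estimate that uses only convexity and smoothness. Let
$$\mathcal B(u,v)=\hat{\mathcal E}(u)-\hat{\mathcal E}(v)-\langle\nabla\hat{\mathcal E}(v),u-v\rangle,\qquad\hat{\mathcal E}_\lambda=\hat{\mathcal E}+\tfrac\lambda2\|\cdot\|^2.$$

**Proposition 3.** Suppose $0\le\ell''\le1$ and $\beta\ge2$. Let $T\ge1$ and $\lambda=T^{-2}$, and let $\hat u$ minimize $\hat{\mathcal E}_\lambda$. Then
$$\hat{\mathcal E}_\lambda(\hat w_T)-\hat{\mathcal E}_\lambda(\hat u)\le(3\beta^2+5)\lambda\|\hat u\|^2,$$
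$$\max_{0\le s\le T}\|\hat v_s-\hat u\|\le3\|\hat u\|,\qquad\sum_{s=0}^{T-1}\Big(1+\frac s\beta\Big)\mathcal B(\hat u,\hat v_s)\le3\|\hat u\|^2.$$

The three propositions are proved in Section 7.

## 4 Learning properties of Nesterov acceleration

We begin with a simple case and then state the main result. Let $\mathcal H\subseteq L^2_{\rho_{\mathcal X}}$ be the space of functions $\langle w,\cdot\rangle$, and let $\overline{\mathcal H}$ be its closure.

### 4.1 Attainable case

**Assumption 2.** There are $f_{\mathcal H}\in\overline{\mathcal H}$ and $B,m,M,Q>0$ with the following properties. Almost surely $|f_{\mathcal H}|\le B$, and the variables $\xi=\ell'(y,f_{\mathcal H}(x))$ and $h=\ell''(y,f_{\mathcal H}(x))$ satisfy
$$\mathbb E[\xi x]=0,\qquad\mathbb E[h\mid x]\ge m,\qquad\mathbb E[|\xi|^l\mid x]\le\tfrac12l!M^{l-2}Q^2\quad(l\ge2).$$

The first identity says that $f_{\mathcal H}$ minimizes the risk on $\overline{\mathcal H}$. The model may be misspecified. For the logistic loss the assumption holds whenever there is a bounded minimizer, since $|\xi|\le1$ and $h\ge e^{-B}/4$.

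**Theorem 1.** Let Assumptions 1 and 2 hold with $f_{\mathcal H}=\langle w^*,\cdot\rangle$ and $\|w^*\|\le R$, and let $\beta\ge2$. There are $c,C>0$ such that, if $\delta\in(0,1/2)$ and $t^2\log^3(n/\delta)\le cn$, then with probability at least $1-\delta$,
$$\mathcal R(\hat w_t)\le C\Big(\frac1{t^2}+\frac{t^2}n\log^2\frac2\delta\Big).$$

In particular, kernel logistic regression reaches the rate $n^{-1/2}$ after about $n^{1/4}$ steps. Theorem 1 is the case $r=1/2$, $\gamma=1$ of the next result.

### 4.2 General result

For least squares we can use the hypotheses of [14], which allow an unbounded $f_{\mathcal H}$. Let $\Sigma=\mathbb E[x\otimes x]$ and $Lf=\mathbb E[f(x)\langle x,\cdot\rangle]$.

**Assumption 3.** The loss is $\frac12(a-y)^2$, and $\mathbb E[|y|^l\mid x]\le\frac12l!M^{l-2}Q^2$ for $l\ge2$. The projection $f_{\mathcal H}$ of $f_\rho=\mathbb E[y\mid x]$ on $\overline{\mathcal H}$ satisfies $\mathbb E[(f_{\mathcal H}-f_\rho)^2\,x\otimes x]\preceq B^2\Sigma$.

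The source and capacity conditions are the same for all losses.

**Assumption 4.** For some $r>0$ and $\gamma\ge1$, we have $f_{\mathcal H}=L^rg_0$ with $\|g_0\|_{\rho_{\mathcal X}}\le R$, and $\mathcal N(\lambda)=\operatorname{Tr}(LL_\lambda^{-1})\le c_\gamma\lambda^{-1/\gamma}$ for $0<\lambda\le1$.

**Theorem 2.** Let Assumption 4 hold and let $\delta\in(0,1/2)$. There are $c,C>0$ such that, for each $t\ge1$, with probability at least $1-\delta$,
$$\mathcal R(\hat w_t)\le C\Big(\frac1{t^{2p}}+\frac{t^{2/\gamma}}n\log^2\frac2\delta\Big)\tag{5}$$
in each of the following cases.

(i) *Least squares.* Assumption 3 holds, $\beta\ge1$, $t^2\log(n/\delta)\le cn$, and $p=p(r)$.

(ii) *General losses.* Assumptions 1 and 2 hold, $\beta\ge2$, $t^2\log^3(n/\delta)\le cn$, and $p=p(\min(r,1))$.

If $p+1/\gamma>1$, the stopping rule $t\asymp n^{\gamma/(2\gamma p+2)}$ is admissible for large $n$ and gives the rate $n^{-\gamma p/(\gamma p+1)}$.

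The table compares the bias terms. The variance is $t^{2/\gamma}/n$ in every row.

| Result | Loss | Source exponent | Bias |
|---|---|---|---|
| [14, Theorem 2] | square | $r=1/2$ | $t^{-2}$ |
| Theorem 2(i) | square | $0<r\le q$ | $t^{-4r}$ |
| Theorem 2(i) | square | $r>q$ | $t^{-2r-2q}$ |
| Theorem 2(ii) | general | $0<r\le1$ | $t^{-2r-2\min(r,q)}$ |
| Theorem 2(ii) | general | $r>1$ | $t^{-2-2\min(1,q)}$ |

When $p=2r$, the rate is $n^{-2\gamma r/(2\gamma r+1)}$. This is the rate of gradient descent for least squares, known to be minimax for $r\ge1/2$ [5, 4]. For example, $\beta=3$ attains it for all losses considered here whenever $r\le1$ and $2r+1/\gamma>1$, using order $n^{\gamma/(4\gamma r+2)}$ gradients. The classical choice $\beta=2$ does so up to $r=3/4$.

The restriction on $t$ excludes the balancing stopping time when $2r+1/\gamma\le1$. The general bound used in [14] has a restriction of the same kind. We do not claim that rate in this range.

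### 4.3 Related work

For deterministic linear inverse problems, Neubauer [13] observed that Nesterov's method keeps improving beyond its qualification, at a suboptimal rate. Kindermann [9] expressed $r_t$ through Gegenbauer polynomials and found the exponents $q$ and $p(r)$. Inserting his estimates into the theory of spectral algorithms [4, 10] gives the range $r\le q$ of Theorem 2(i), at least for large enough $q$. We regard that range as essentially known. For least squares, our contribution is the random design bound for all $r$ and $\beta$, together with the lower bound of Section 5.

For other losses, early stopping has been analyzed for non-accelerated methods [22, 19]. The recent framework of Schölpple, Liu and Steinwart [17] covers gradient descent, mirror descent and proximal point iterations for a wider class of losses than ours. Its approximation condition corresponds to $r\le1/2$. Theorem 2(ii) gives an accelerated iteration count and also the faster rates for $r>1/2$.

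Fast rates for self-concordant losses were proved for Tikhonov regularization by Marteau-Ferey, Ostrovskii, Bach and Rudi [11], and studied for iterated Tikhonov regularization by Beugnot, Mairal and Rudi [3]. Both works concern solutions of penalized problems and assume that the risk has a minimizer in $\mathcal X$. We borrow from them the comparison with the Hessian at the target.

Chen, Jin and Yu [6] bound the stability of Nesterov's method for quadratics. Attia and Koren [1] show that this bound fails for general smooth convex functions. Our proof does not use algorithmic stability. To our knowledge, Theorem 2(ii) gives the first source and capacity dependent rates for (1) with a non-quadratic loss.

## 5 Lower bounds

The exponents in Theorem 2 cannot be improved. In the next statement $\mathcal X$ is infinite dimensional, and the constants in the assumptions do not depend on $T$ or $n$.

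**Theorem 3.** Fix $r>0$, $\gamma\ge1$, $\beta\ge1$ and $\kappa\in(0,1)$. There are $c,T_0>0$ such that the following holds for all integers $T\ge T_0$ and $n$ with $T^2\log(2n)\le cn$.

(i) There is a distribution satisfying Assumptions 3 and 4 such that, with probability at least $3/4$,
$$\min_{1\le t\le T}\mathcal R(\hat w_t)\ge cT^{-2p(r)}\qquad\text{and}\qquad\inf_{t\ge T}\mathcal R(\hat w_t)\ge c\,\frac{T^{2/\gamma}}n.$$

(ii) Let $r\ge1$. There are a loss depending only on $\kappa$ and a distribution, satisfying Assumptions 1, 2 and 4, such that $\mathcal R(\hat w_T)\ge cT^{-2p(1)}$ with probability at least $3/4$.

Balancing the two bounds in (i) shows that the rate in Theorem 2(i) is optimal over all stopping rules, even those that know $\rho$. Hence, for least squares with $r\ge1/2$, early stopped Nesterov acceleration attains the minimax rate if and only if $\beta\ge4r-1$.

The labels in (i) are bounded and the model is well specified, so these examples also satisfy Assumptions 1 and 2. Part (ii) shows that the truncation of $r$ in Theorem 2(ii) is necessary for this class of losses.

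## 6 Conclusion

The trade-off between fast bias decay and fast variance growth found in [14] holds for Nesterov's method at every smoothness level, with the exponents in (5). It persists for non-quadratic losses, where the least squares exponents are retained up to $r=1$. Our constants for general losses are not optimized and can be large when the curvature $m$ is small or the target is large. We have not treated non-smooth losses or the heavy-ball method.

## 7 Appendix: regularization properties of Nesterov acceleration

### 7.1 Proof of Proposition 1

By continuity we may assume $\sigma>0$. Write $\sqrt\sigma=\sin\theta$ with $0<\theta<\pi/2$. Define $u_t$ by $G_{t,s}=(\cos\theta)^{t-s}u_t$, and put $k_t=u_{t+1}-u_t\cos\theta$. The recursion becomes
$$u_t=u_{t-1}\cos\theta+k_{t-1},\qquad k_t=\beta_t(k_{t-1}\cos\theta-\sigma u_{t-1})\qquad(t\ge s),\tag{6}$$
with $u_{s-1}=0$ and $k_{s-1}=1$. Since $\cos\theta\le e^{-\sigma/2}$, it suffices to bound $u_t$. Put $z_t=\sqrt\sigma\,u_t+ik_t$ and $t_0=\lceil4q/\sqrt\sigma\rceil$.

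*Times up to $t_0$.* Let $s\le t\le t_0$. Since $0\le\beta_j\le(j-1)/(j+1)$, (6) gives
$$|k_t|\le\frac{s(s-1)}{t(t+1)}+\sigma\sum_{j=s}^{t-1}|u_j|,\qquad|u_t|\le\sum_{j=s-1}^{t-1}|k_j|\le s+\sigma t_0\sum_{j=s}^{t-1}|u_j|.$$
Gronwall's inequality yields $|u_t|\le se^{\sigma t_0^2}\lesssim s$. This is the claim, because here $\omega_s\asymp\omega_t\asymp1$. The same bounds give $|z_{t_0}|\lesssim s\sqrt\sigma$.

*Times after $t_0$.* Let $t_1=\max(t_0,s-1)$ and $\epsilon_t=(1-\beta_t)/2=2q/(t+\beta)$. For $t>t_1$, (6) reads
$$z_t=(1-\epsilon_t)e^{-i\theta}z_{t-1}+\epsilon_te^{i\theta}\bar z_{t-1}.$$
Set $\Pi_t=\prod_{j=t_1+1}^t(1-\epsilon_j)\lesssim(t_1/t)^{2q}$ and $\zeta_t=e^{it\theta}z_t/\Pi_t$. Then
$$\zeta_t=\zeta_{t-1}+a_te^{2it\theta}\bar\zeta_{t-1},\qquad a_t=\frac{2q}{t+2q-1}\le\frac{2q}t.$$

We remove the oscillating term by a substitution of Harris–Lutz type [7]. Let $A_t=\sum_{j>t}a_je^{2ij\theta}$. Abel summation gives $|A_t|\le2q/(t\sqrt\sigma)\le1/2$ for $t\ge t_0$. The sequence $\chi_t=\zeta_t+A_t\bar\zeta_t$ therefore satisfies $\frac12|\zeta_t|\le|\chi_t|\le\frac32|\zeta_t|$, and
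$$\chi_t-\chi_{t-1}=A_ta_te^{-2it\theta}\zeta_{t-1}.$$
Since $\sum_{t>t_0}|A_t|a_t\le4q^2/(t_0\sqrt\sigma)\le q$, we get $|\chi_t|\le e^{2q}|\chi_{t_1}|$. Hence
$$|u_t|\le\sigma^{-1/2}|z_t|\lesssim\sigma^{-1/2}(t_1/t)^{2q}|z_{t_1}|.$$
If $s\le t_0$, the right side is $\lesssim s\,\omega_t^{-2q}$. If $s>t_0$, then $|z_{t_1}|=1$, $\omega_s\asymp s\sqrt\sigma$ and $\omega_t\asymp t\sqrt\sigma$. The claim follows in both cases. ∎

### 7.2 Proof of Proposition 2

Proposition 1 gives
$$|r_t(\sigma)|\lesssim\omega_t^{-2q}e^{-\sigma t/2},\qquad|g_t(\sigma)|\lesssim t^2.\tag{7}$$
Together with $\sigma g_t=1-r_t$, this proves the first bound in (3). Since $\sigma+t^{-2}\asymp\omega_t^2/t^2$,
$$(\sigma+t^{-2})^r|r_t|\lesssim t^{-2r}\omega_t^{2(r-q)}e^{-\sigma t/2}.$$
The product of the last two factors is at most $1$ if $r\le q$, and $\lesssim t^{r-q}$ if $r>q$. This proves the second bound.

For (4), assume $\sigma>0$ and let $\mu=s\sqrt\sigma/\omega_s\asymp\min(1,s\sqrt\sigma)$. Then $\omega_s/\omega_t\le\min\{1,s/(t\mu)\}$. Since $1/2\le k\le q$, the left side of (4) is at most a constant times
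$$\frac st\Big(\frac{\omega_s}{\omega_t}\Big)^{2k-1}\mu\,e^{-\sigma(t-s)/2}\le\Big(\frac st\Big)^{2k}\mu^{2-2k}e^{-\sigma(t-s)/2}.$$
This is at most $(s/t)^{2k}$. Moreover $\mu^{2-2k}\le\mu^{2(r-k)}$, and
$$\mu^{2(r-k)}e^{-\sigma(t-s)/2}\lesssim(s^2/t)^{r-k}.$$
Indeed, for $s\le t/2$ use $\mu^2\le s^2\sigma$ and maximize over $\sigma$. For $s>t/2$ use $s^2/t\ge1/2$. Finally, $(s/t)^{2k}(s^2/t)^{r-k}=s^{2r}t^{-p(r)}$. ∎

### 7.3 Proof of Proposition 3

We use the standard energy argument [21], treating $\nabla\hat{\mathcal E}(\hat u)=-\lambda\hat u$ as a gradient error as in [16]. We drop hats and write $F=\hat{\mathcal E}$, which is convex with $1$-Lipschitz gradient.

Let $\theta_t=\beta/(t+\beta)$, $z_0=0$ and $z_{t+1}=z_t-\theta_t^{-1}\nabla F(v_t)$. Then (1) is equivalent to
$$v_t=(1-\theta_t)w_t+\theta_tz_t,\qquad w_{t+1}=(1-\theta_t)w_t+\theta_tz_{t+1}.$$
Smoothness gives $F(w_{t+1})\le F(v_t)-\frac12\|\nabla F(v_t)\|^2$. Convexity and the definition of $\mathcal B$ give
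$$F(v_t)\le(1-\theta_t)F(w_t)+\theta_tF(u)+\theta_t\langle\nabla F(v_t),z_t-u\rangle-\theta_t\mathcal B(u,v_t).$$
Combine these inequalities, substitute $F(w)-F(u)=\mathcal B(w,u)-\lambda\langle u,w-u\rangle$, and divide by $\theta_t^2$:
$$\frac{\mathcal B(w_{t+1},u)}{\theta_t^2}+\frac{\|z_{t+1}-u\|^2}2+\frac{\mathcal B(u,v_t)}{\theta_t}\le\frac{1-\theta_t}{\theta_t^2}\mathcal B(w_t,u)+\frac{\|z_t-u\|^2}2+\frac\lambda{\theta_t}\langle u,z_{t+1}-u\rangle.$$

We have $\theta_0=1$, and $(1-\theta_t)\theta_t^{-2}\le\theta_{t-1}^{-2}$ because $\beta\ge2$. Also $\lambda\sum_{s<T}\theta_s^{-1}\le1$. With $Z=\max_{s\le T}\|z_s-u\|$, summation gives, for $1\le t\le T$,
$$\frac{\mathcal B(w_t,u)}{\theta_{t-1}^2}+\frac{\|z_t-u\|^2}2+\sum_{s<t}\frac{\mathcal B(u,v_s)}{\theta_s}\le\frac{\|u\|^2}2+\|u\|Z.$$
Thus $Z\le(1+\sqrt2)\|u\|$, and the right side is at most $3\|u\|^2$. The points $w_s$ and $v_s$ are convex combinations of $z_0,\dots,z_s$, so they lie within $3\|u\|$ of $u$. The remaining claim follows from $\theta_{T-1}\le\beta/T$ and the identity
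$$\hat{\mathcal E}_\lambda(w_T)-\hat{\mathcal E}_\lambda(u)=\mathcal B(w_T,u)+\tfrac\lambda2\|w_T-u\|^2.\qquad∎$$

## 8 Appendix: learning bounds

### 8.1 Mathematical setting

We prove (5) at a fixed time $T$. Put
$$\lambda=T^{-2},\qquad\nu=\frac{T^{1/\gamma}}{\sqrt n}\log\frac2\delta,\qquad\eta^2=\lambda^{\min(2r,1)}+\nu^2.$$
The goal is $\mathcal R(\hat w_T)\lesssim T^{-2p}+\nu^2$. Throughout, the constant $c$ of Theorem 2 is small enough; in particular $n\lambda\ge\max\{1,\log(2/\delta)\}$. We write $P_n$ for the empirical mean and $\hat\Sigma=P_n[x\otimes x]$.

Let $Sw=\langle w,\cdot\rangle$, so that $\Sigma=S^*S$ and $L=SS^*$. Let $S=U\Sigma^{1/2}$ be the polar decomposition. Define
$$w^\circ=\begin{cases}\Sigma_\lambda^{-1}\Sigma^{r+1/2}U^*g_0,&r<1/2,\\ \Sigma^{r-1/2}U^*g_0,&r\ge1/2,\end{cases}\qquad d=Sw^\circ-f_{\mathcal H}.$$
Then $d=-\lambda L_\lambda^{-1}f_{\mathcal H}$ for $r<1/2$, and $d=0$ for $r\ge1/2$. Spectral calculus gives
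$$\|d\|_{\rho_{\mathcal X}}\le R\lambda^r,\qquad\|\Sigma_\lambda^{1/2-r}w^\circ\|\le R,\qquad\|w^\circ\|\le R\max(1,\lambda^{r-1/2}).\tag{8}$$

Under Assumptions 1 and 2 we also use $\bar\xi=P_n[\xi x]$, $\hat H=P_n[h\,x\otimes x]$ and
$$D(a)=\ell(y,f_{\mathcal H}(x)+a)-\ell(y,f_{\mathcal H}(x))-\xi a,$$
$$J(v)=\mathbb E\,D(\langle v,x\rangle),\qquad\hat J(v)=P_nD(\langle v,x\rangle).$$
The dependence of $D$ on $(x,y)$ is left implicit.

### 8.2 Lemmas for Theorem 2

*Deterministic estimates*

**Lemma 1.** Under Assumptions 1 and 2, $\mathcal R(w)=\mathbb E\,D(\langle w,x\rangle-f_{\mathcal H}(x))$. For all $a,b\in\mathbb R$,
$$he^{-\Lambda|a|}\le D''(a)\le he^{\Lambda|a|},\tag{9}$$
$$\tfrac h3\min(a^2,|a|/\Lambda)\le D(a)\le\tfrac12a^2,\qquad D(a+b)\le2D(a)+b^2.\tag{10}$$

*Proof.* Integrating $|\ell'''|\le\Lambda\ell''$ gives (9). Integrating twice more gives $D(a)\ge h\Lambda^{-2}(e^{-\Lambda|a|}+\Lambda|a|-1)$, and $e^{-u}+u-1\ge\frac13\min(u^2,u)$ for $u\ge0$. The upper bound follows from $D''\le1$.

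A nonnegative function with $1$-Lipschitz derivative satisfies $D'^2\le2D$. Hence $D(a+b)\le D(a)+D'(a)b+b^2/2\le2D(a)+b^2$.

Finally, $\mathbb E[\xi f(x)]=0$ for every $f\in\overline{\mathcal H}$. So $\mathbb E\,D(Sw-f_{\mathcal H})$ is the difference between the risks of $w$ and $f_{\mathcal H}$. By (10) its infimum over $w$ is zero. ∎

*Probabilistic estimates*

We use three known inequalities.

**(P1)** Bernstein's inequality in Hilbert spaces [15]. If $\mathbb E\|\zeta\|^l\le\frac12l!\,b^{l-2}v$ for all $l\ge2$, then with probability at least $1-\delta$,
$$\|P_n\zeta-\mathbb E\zeta\|\lesssim\sqrt{v\log(2/\delta)/n}+b\log(2/\delta)/n.$$

**(P2)** Operator Bernstein inequality [8]. Let $Z$ be centered and self-adjoint, with $\|Z\|\le b$, $\|\mathbb EZ^2\|\le b$ and $\operatorname{Tr}\mathbb EZ^2\le kb$. For $u\ge3$, with probability at least $1-2ke^{-u/2}$,
$$\|P_nZ\|\le\sqrt{2bu/n}+bu/(3n).$$
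The statement for matrices extends to operators by finite rank projections.

**(P3)** Optimistic rates [18, Theorem 1]. Let a loss take values in $[0,b]$ and have a $1$-Lipschitz derivative. Let a class of predictors have worst-case Rademacher complexity $\mathfrak R_n$. With probability at least $1-\delta$, the risk of every predictor in the class is at most twice its empirical risk plus $C(\mathfrak R_n^2\log^3n+b\log(1/\delta)/n)$, where $C$ is universal.

In the next two proofs each inequality is applied at level $\delta/8$, which affects only constants.

**Lemma 2.** In case (i) of Theorem 2, with probability at least $1-\delta$,
$$\tfrac12\Sigma_\lambda\preceq\hat\Sigma_\lambda\preceq2\Sigma_\lambda,\qquad\|(\Sigma-\hat\Sigma)\Sigma_\lambda^{-1/2}\|\lesssim\nu,\qquad\|\Sigma_\lambda^{-1/2}\nabla\hat{\mathcal E}(w^\circ)\|\lesssim\nu+\lambda^r.$$

*Proof.* The argument is standard; compare [10, 14]. Put $\tilde x=\Sigma_\lambda^{-1/2}x$, so that $\|\tilde x\|^2\le1/\lambda$ and $\mathbb E\|\tilde x\|^2=\mathcal N(\lambda)$. The first claim is (P2) for $\tilde x\otimes\tilde x-\mathbb E[\tilde x\otimes\tilde x]$, with $b=k=1/\lambda\le n$. The second is (P1) for $x\otimes\tilde x$ in Hilbert–Schmidt norm, with $b=\lambda^{-1/2}$ and $v=\mathcal N(\lambda)$.

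For the third, take $\zeta=(\langle w^\circ,x\rangle-y)\tilde x$. Its mean is $\Sigma_\lambda^{-1/2}S^*d$, which has norm at most $R\lambda^r$. Since $\langle w^\circ,x\rangle^2\le3(d^2+(f_{\mathcal H}-f_\rho)^2+Q^2)$, Assumption 3 gives
$$\mathbb E[\|\tilde x\|^2\langle w^\circ,x\rangle^2]\lesssim\lambda^{2r-1}+\mathcal N(\lambda).$$
Also,
$$\mathbb E\|\zeta\|^l\le2^{l-1}\lambda^{-(l-2)/2}\,\mathbb E\big[\|\tilde x\|^2\big(|y|^l+\|w^\circ\|^{l-2}\langle w^\circ,x\rangle^2\big)\big].$$
So (P1) applies with $v\lesssim\lambda^{2r-1}+\mathcal N(\lambda)$ and $b\lesssim\lambda^{-1/2}+\lambda^{r-1}$. The claim follows from the lower bound on $n\lambda$. ∎

**Lemma 3.** In case (ii) of Theorem 2, fix $\varrho>0$. With probability at least $1-\delta$ the following hold, with constants independent of $\varrho$.

(a) $\frac m2\Sigma_\mu\preceq\hat H_\mu\preceq2\Sigma_\mu$ for every $\mu\ge\lambda$.

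(b) $\|\Sigma_\lambda^{-1/2}\bar\xi\|\lesssim\nu$ and $P_nd^2\lesssim\eta^2$.

(c) $|\langle\bar\xi,v\rangle|\le\frac18(J(v)+\lambda\|v\|^2)+C\eta^2$ for every $v\in\mathcal X$.

(d) $J(v)\le2\hat J(v)+C\varrho^2\log^3(n/\delta)/n$ whenever $\|v\|\le\varrho$.

*Proof.* (a) The operator $H=\mathbb E[h\,x\otimes x]$ satisfies $m\Sigma\preceq H\preceq\Sigma$. The first argument of Lemma 2, applied to $\sqrt h\,x$, gives the claim for $\mu=\lambda$. Adding $(\mu-\lambda)I$ gives the rest.

(b) Apply (P1) to the centered vector $\xi\Sigma_\lambda^{-1/2}x$, with $b=M\lambda^{-1/2}$ and $v=Q^2\mathcal N(\lambda)$. For the second bound we may assume $r<1/2$. Then $|d|\le B+\|w^\circ\|\lesssim\lambda^{r-1/2}$, and (P1) gives
$$P_nd^2\lesssim\mathbb Ed^2+\lambda^{2r-1}\log(2/\delta)/n\lesssim\lambda^{2r}.$$

(c) Let $z=\Sigma_\lambda^{-1}\bar\xi$ and $\tau=m/(24\Lambda)$. For fixed $x$ with $\|x\|\le1$, the variable $\langle z,x\rangle$ is a mean of $n$ centered i.i.d. terms with Bernstein parameters $b=M/\lambda$ and $v=Q^2/\lambda$. Hence
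$$\mathbb E\langle z,x\rangle^2\le\frac{Q^2}{n\lambda},\qquad\mathbb P(|\langle z,x\rangle|>\tau)\le2\exp\Big(-\frac{n\lambda\tau^2}{2(Q^2+M\tau)}\Big).$$
Let $W=\int|\langle z,x\rangle|\mathbf 1\{|\langle z,x\rangle|>\tau\}\,d\rho_{\mathcal X}$. Fubini and Cauchy–Schwarz give $\mathbb EW\le\delta/(8n)$ when $c$ is small. So $W\le1/n\le\lambda$ with probability at least $1-\delta/8$.

For $|b|\le\tau$ and any $a$, we have
$$|ab|\le\tfrac m{24}\min(a^2,|a|/\Lambda)+\tfrac6mb^2.$$
This follows from Young's inequality if $|a|\le1/\Lambda$, and from the choice of $\tau$ otherwise. Apply it in the identity
$$\langle\bar\xi,v\rangle=\int\langle z,x\rangle\langle v,x\rangle\,d\rho_{\mathcal X}+\lambda\langle z,v\rangle.$$
Using (10) and $\mathbb E[h\mid x]\ge m$, we obtain
$$|\langle\bar\xi,v\rangle|\le\tfrac18J(v)+\tfrac6m\|\Sigma^{1/2}z\|^2+\lambda(1+\|z\|)\|v\|.$$
Now use Young's inequality, $\|\Sigma_\lambda^{1/2}z\|\lesssim\nu$ and $\lambda\le\eta^2$.

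(d) Modify $D$ outside $[-\varrho,\varrho]$ so that its derivative goes linearly to zero at $\pm2\varrho$ and vanishes beyond. The new loss has a $1$-Lipschitz derivative and values in $[0,\varrho^2]$. Apply (P3), with $(x,y)$ as the label, to the ball $\|v\|\le\varrho$. For this class $\mathfrak R_n\le\varrho/\sqrt n$. ∎

### 8.3 Proof of Theorem 2 for least squares

We work on the event of Lemma 2. By (8),
$$\mathcal R(\hat w_T)=\tfrac12\|S\hat w_T-f_{\mathcal H}\|_{\rho_{\mathcal X}}^2\lesssim\lambda^{2r}+\|\hat\Sigma_\lambda^{1/2}(\hat w_T-w^\circ)\|^2.$$
Formula (2) with $A=\hat\Sigma$ gives
$$\hat w_T-w^\circ=-r_T(\hat\Sigma)w^\circ-g_T(\hat\Sigma)\nabla\hat{\mathcal E}(w^\circ).$$

*Stability.* By (3) and Lemma 2,
$$\|\hat\Sigma_\lambda^{1/2}g_T(\hat\Sigma)\nabla\hat{\mathcal E}(w^\circ)\|\lesssim\|\hat\Sigma_\lambda^{-1/2}\nabla\hat{\mathcal E}(w^\circ)\|\lesssim\nu+\lambda^r.$$

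*Convergence.* Write $r-1/2=j_0+a$, with an integer $j_0\ge0$ and $-1/2<a\le1/2$. Telescoping gives
$$\Sigma_\lambda^{r-1/2}=\hat\Sigma_\lambda^{j_0}\Sigma_\lambda^a+\sum_{j=0}^{j_0-1}\hat\Sigma_\lambda^j\,(\Sigma-\hat\Sigma)\Sigma_\lambda^{-1/2}\,\Sigma_\lambda^{r-1-j}.$$
All exponents $r-1-j$ are positive, so the sum has norm $\lesssim\nu$. Since $|2a|\le1$, the Löwner–Heinz inequality and Lemma 2 give $\|\hat\Sigma_\lambda^{-a}\Sigma_\lambda^a\|\lesssim1$. Therefore, by (8) and (3),
$$\|\hat\Sigma_\lambda^{1/2}r_T(\hat\Sigma)w^\circ\|\lesssim\|\hat\Sigma_\lambda^rr_T(\hat\Sigma)\|+\nu\lesssim T^{-p(r)}+\nu.$$
Since $\lambda^r\le T^{-p(r)}$, this proves (5). ∎

### 8.4 Proof of Theorem 2 for general losses

Since $\|L\|\le1$, the source condition with $r>1$ implies the one with $r=1$. So we assume $r\le1$.

**Step 1: the bound $\mathcal R(\hat w_T)\lesssim\eta^2$.** We work on the event of Lemma 3 with $\varrho^2=K\eta^2/\lambda$. The constant $K$ is chosen below, and we require $c\le1/K$. Put $\Phi(v)=J(v)+\lambda\|v\|^2$. For $\|v\|\le\varrho$, by (10), (8) and Lemma 3,
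$$\begin{aligned}\hat{\mathcal E}_\lambda(w^\circ+v)-\hat{\mathcal E}_\lambda(w^\circ)&=\langle\bar\xi,v\rangle+P_nD(d+Sv)-P_nD(d)+\lambda\langle w^\circ,v\rangle+\tfrac\lambda2\|v\|^2\\&\ge\langle\bar\xi,v\rangle+\tfrac12\hat J(v)-P_nd^2+\tfrac\lambda4\|v\|^2-\lambda\|w^\circ\|^2\\&\ge\tfrac18\Phi(v)-C_1\eta^2.\end{aligned}$$
Here $C_1$ does not depend on $K$, because $\varrho^2\log^3(n/\delta)/n\le\eta^2$.

If $A\ge0$ and $K>8(A+C_1)$, the last line exceeds $A\eta^2$ on the sphere $\|v\|=\varrho$. By convexity, the left side then exceeds $A\eta^2$ outside that sphere too. Thus
$$\hat{\mathcal E}_\lambda(w)\le\hat{\mathcal E}_\lambda(w^\circ)+A\eta^2\quad\Longrightarrow\quad\Phi(w-w^\circ)\le8(A+C_1)\eta^2.\tag{11}$$
Taking $A=0$ and $w=\hat u$ gives
$$\Phi(\hat u-w^\circ)\le8C_1\eta^2,\qquad\lambda\|\hat u\|^2\le(16C_1+2R^2)\eta^2.\tag{12}$$

By Proposition 3, $\hat w_T$ satisfies the hypothesis of (11) with $A=(3\beta^2+5)(16C_1+2R^2)$. Fix $K>8(A+C_1)$ for this value of $A$. Lemma 1 now gives
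$$\mathcal R(\hat w_T)\le2J(\hat w_T-w^\circ)+\|d\|_{\rho_{\mathcal X}}^2\lesssim\eta^2.$$
This proves (5) if $r\le1/2$. It also proves (5) if $r>1/2$ and $T\nu\ge1$, since then $\eta^2\le2\nu^2$.

From now on, $1/2<r\le1$ and $T\nu<1$. In particular $d=0$ and $\eta^2\le2\lambda$.

**Step 2: linearization.** For $1\le s\le T$ put
$$\Delta_s=\hat v_{s-1}-w^\circ,\qquad b_s=\|\hat H^{1/2}\Delta_s\|,$$
$$V_s=\|\hat H_{s^{-2}}^{1/2}\Delta_s\|,\qquad N_s=\|\hat H_{s^{-2}}^{1/2}(\hat w_s-w^\circ)\|.$$
Set $N_0=N_{-1}=\|\hat H_1^{1/2}w^\circ\|\lesssim1$. Then
$$b_s\le V_s\le2N_{s-1}+N_{s-2},\qquad\|\Delta_s\|\le sV_s.\tag{13}$$

By (12) and Proposition 3, the points $w^\circ$, $\hat u$ and $\hat v_s$ for $s\le T$ lie in a ball of constant radius. On this ball, (9) shows that the Hessian of $\hat{\mathcal E}$ is comparable to $\hat H$. Hence $\mathcal B(\hat u,\hat v_s)\gtrsim\|\hat H^{1/2}(\hat u-\hat v_s)\|^2$. Likewise, (10), (12) and Lemma 3(a) give
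$$\|\hat H^{1/2}(\hat u-w^\circ)\|^2\lesssim\Phi(\hat u-w^\circ)\lesssim T^{-2}.$$
The last inequality of Proposition 3 therefore implies
$$\sum_{s=1}^Ts\,b_s^2\lesssim1.\tag{14}$$

Write $\nabla\hat{\mathcal E}(\hat v_{s-1})=\hat H\Delta_s+\bar\xi+e_s$. By Taylor's formula, Assumption 1, (9) and (13), every $\psi\in\mathcal X$ satisfies
$$\begin{aligned}|\langle e_s,\psi\rangle|&\lesssim P_n\big[h\langle\Delta_s,x\rangle^2|\langle\psi,x\rangle|\big]\\&\le\min\big\{b_s^2\|\psi\|,\ b_s\|\Delta_s\|\,\|\hat H^{1/2}\psi\|\big\}\\&\le b_sV_s\min\big\{\|\psi\|,\ s\|\hat H^{1/2}\psi\|\big\}.\end{aligned}$$
Splitting $\psi$ along the spectral subspaces of $\hat H$ above and below $s^{-2}$ gives
$$|\langle e_s,\psi\rangle|\lesssim b_sV_s\,\|\min(1,s\hat H^{1/2})\psi\|.$$
By duality and (4),
$$\|\hat H_{t^{-2}}^{1/2}G_{t,s}(\hat H)e_s\|\lesssim K_{t,s}\,b_sV_s.$$

For $t\le T$, Lemma 3(a) and the Löwner–Heinz inequality give $\|\hat H_{t^{-2}}^{1/2-r}w^\circ\|\lesssim1$, since $0<2r-1\le1$. Lemma 3(a) and (b) give $\|\hat H_{t^{-2}}^{-1/2}\bar\xi\|\lesssim\nu$. Inserting these bounds and (3) into (2), with $A=\hat H$, we obtain
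$$N_t\lesssim t^{-p}+\nu+\sum_{s=1}^tK_{t,s}\,b_sV_s,\qquad1\le t\le T.\tag{15}$$

**Step 3: the perturbation is summable.** Let $k=\min(r,q)$. Then $k>1/2$, because $\beta\ge2$ gives $q\ge3/4$. Set
$$\varphi_t=t^{-2k}+\nu,\qquad M_t=\max\Big\{N_0,\ \max_{1\le j\le t}N_j/\varphi_j\Big\},\qquad\Gamma_t=\sum_{s=1}^tb_s.$$
We have $t^{-p}\le t^{-2k}$ and $K_{t,s}\varphi_s\le\varphi_t$. By (13), $V_s\lesssim\varphi_sM_{s-1}$. So (15) implies $M_t\le C+C\sum_{s\le t}b_sM_{s-1}$, and Gronwall's inequality gives
$$N_t+V_t\lesssim\varphi_t\,e^{C_2\Gamma_t}.\tag{16}$$

We claim that $\Gamma_T\lesssim1$. By (14) and Cauchy–Schwarz, $\Gamma_s\lesssim\sqrt{1+\log s}$. Let $T_1=Te^{-C_2\Gamma_T}$. For the early times, (16) gives
$$\sum_{s\le T_1}b_s\lesssim\sum_{s\ge1}s^{-2k}e^{C\sqrt{1+\log s}}+T_1\nu\,e^{C_2\Gamma_T}\lesssim1+T\nu\lesssim1.$$
For the late times, (14) gives
$$\sum_{T_1<s\le T}b_s\lesssim\sqrt{1+\log(T/T_1)}=\sqrt{1+C_2\Gamma_T}.$$
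Thus $\Gamma_T\lesssim\sqrt{1+\Gamma_T}$, which proves the claim. Consequently
$$N_t+V_t\lesssim t^{-2k}+\nu,\qquad t\le T.\tag{17}$$
If $r\le q$, then $2k=p$, and (17) gives $N_T\lesssim T^{-p}+\nu$.

**Step 4: the case $q<r\le1$.** We use (15) twice, with $K_{t,s}\le\min\{1,s^{2r}t^{-p}\}$ and $T\nu^2\le\nu$. By (17), $b_sV_s\lesssim s^{-4q}+\nu^2$. Since $2r-4q\le-1$,
$$N_t\lesssim t^{-p}\Big(1+\sum_{s\le t}s^{2r-4q}\Big)+\nu\lesssim t^{-p}(1+\log t)+\nu.$$
By (13), this gives $b_sV_s\lesssim s^{-2p}(1+\log s)^2+\nu^2$. Since $2r-2p=-2q<-1$, a second substitution in (15) gives $N_t\lesssim t^{-p}+\nu$.

In both cases, Lemma 1 and Lemma 3(a) yield
$$\mathcal R(\hat w_T)\le\tfrac12\|\Sigma^{1/2}(\hat w_T-w^\circ)\|^2\lesssim N_T^2\lesssim T^{-2p}+\nu^2.$$
This proves (5). The stopping rule in Theorem 2 balances its two terms. It has $t^2\asymp n^{1/(p+1/\gamma)}$, so it is admissible for large $n$ when $p+1/\gamma>1$. ∎

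## 9 Appendix: proofs of the lower bounds

### 9.1 Oscillation of the residual

Kindermann's formula [9, Theorem 1] states that
$$G_{t,1}(\sin^2\theta)=(\cos\theta)^{t-1}\,\frac{C^{(2q)}_{t-1}(\cos\theta)}{C^{(2q)}_{t-1}(1)},\tag{18}$$
where $C_j^{(2q)}$ is the Gegenbauer polynomial. The ratio has modulus at most one [20, (7.33.1)]. For $1/j\le\theta\le\pi/2$, [20, Theorem 8.21.13] gives
$$\frac{C_j^{(2q)}(\cos\theta)}{C_j^{(2q)}(1)}=\frac{A_j}{(j\sin\theta)^{2q}}\Big[\cos\big((j+2q)\theta-q\pi\big)+O\Big(\frac1{j\sin\theta}\Big)\Big],\qquad A_j\asymp1.$$
Put $\Theta_t(\theta)=(t-1+2q)\theta-q\pi$. It follows that, for all large $t$,
$$\tfrac12\le\theta\sqrt t\le2\ \text{ and }\ |\cos\Theta_t(\theta)|\ge\tfrac1{10}\quad\Longrightarrow\quad|G_{t,1}(\sin^2\theta)|\asymp|r_t(\sin^2\theta)|\gtrsim t^{-q}.\tag{19}$$

### 9.2 Proof of Theorem 3(i)

Let $(e_j)$ be orthonormal. Let $x=s_je_j$ with probability $\pi_j$, and let $f_j$ be the conditional mean of $y$ at this atom. Put the remaining mass at $(x,y)=(0,0)$. The eigenvalues of $L$ are $\sigma_j=\pi_js_j^2$. If $|y|\le1$, Assumptions 3 and 4 hold provided
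$$\sum_j\pi_jf_j^2\sigma_j^{-2r}\lesssim1,\qquad\sum_j\sigma_j^{1/\gamma}\lesssim1.\tag{20}$$

Let $n_j$ be the number of samples at atom $j$. Let $\bar y_j$ be their mean label, with $\bar y_j=f_j$ if $n_j=0$, and let $\hat\sigma_j=s_j^2n_j/n$. The iteration decouples across coordinates, and
$$2\mathcal R(\hat w_t)=\sum_j\pi_j\big[(1-r_t(\hat\sigma_j))\bar y_j-f_j\big]^2.\tag{21}$$
We will use $O(n)$ atoms. By Bernstein's inequality and a union bound, with probability at least $9/10$,
$$|\sqrt{\hat\sigma_j}-\sqrt{\sigma_j}|\lesssim\sqrt{\log(2n)/n}\le\sqrt c/T\qquad\text{for all }j.\tag{22}$$
We work on this event. There are two groups of atoms, each of total mass at most $1/2$.

*Variance.* Take $N=\lfloor\kappa^2T^{2/\gamma}/(2K)\rfloor$ atoms with $s_j=\kappa$, $\sigma_j=K/T^2$ and uniform labels $\pm1$. They satisfy (20). By (22), $\hat\sigma_j\in[\sigma_j/4,4\sigma_j]$. If the constant $K$ is large enough, (7) gives $|r_t(\hat\sigma_j)|\le1/2$ for all $t\ge T$. Hence (21) gives
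$$\inf_{t\ge T}\mathcal R(\hat w_t)\gtrsim\frac1n\sum_jn_j\bar y_j^2,$$
where the sum runs over this group. Given the inputs, the sum has mean $N$ and variance at most $2N$. For large $T$ it exceeds $N/2$ with probability at least $9/10$. This proves the second bound.

*Bias for $r\le q$.* Add one noiseless atom with $\pi_j=1/2$, $\sigma_j=\epsilon/T^2$ and $f_j=\sigma_j^r$. By (7), $|1-r_t(\hat\sigma_j)|\lesssim\hat\sigma_jt^2\le2\epsilon$ for $t\le T$. For a small constant $\epsilon$, this atom contributes $\gtrsim T^{-4r}$ to (21) at every such time.

*Bias for $r>q$.* Write $p=p(r)$ and fix a large constant $\tau_0$. For each $\tau\in\{T,T/2,T/4,\dots\}$ with $\tau\ge\tau_0$, add two noiseless atoms with
$$s_j=\kappa,\qquad\sigma_j=\sin^2\theta_j,\qquad\theta_j\in\{\tau^{-1/2},\ \tau^{-1/2}+\tau^{-1}\},\qquad f_j=\sigma_j^{r-1/2}(\tau/T)^p.$$
Their total mass is $O(1/\tau_0)$ and $|f_j|\le1$. Both sums in (20) are bounded by geometric series.

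Write $\hat\sigma_j=\sin^2\hat\theta_j$, and let $\tau/2<t\le\tau$. By (22), for large $\tau_0$ and small $c$, the two phases $\Theta_t(\hat\theta_j)$ at scale $\tau$ differ by a number in $[1/4,2]$. So at least one of them has $|\cos\Theta_t(\hat\theta_j)|\ge\sin(1/8)>1/10$. By (19), that atom contributes to (21) at least a constant times
$$\tau^{-2r}(\tau/T)^{2p}\tau^{-2q}=T^{-2p}.$$
This covers $\tau_0\le t\le T$. For $t<\tau_0$ and large $T$, an atom at scale $\tau=T$ has $r_t(\hat\sigma_j)\ge1/2$ by (7). It contributes $\gtrsim T^{-2r}\ge T^{-2p}$. ∎

### 9.3 Proof of Theorem 3(ii)

We build an example in which only the first step is nonlinear. Let $a=\kappa/2$. Choose a $C^3$ function $\phi$ with bounded third derivative such that $\phi(0)=\phi'(0)=0$ and
$$\phi''=1\ \text{ on }(-\infty,1-a^2/4],\qquad\tfrac12\le\phi''<1\ \text{ elsewhere}.$$
The loss $\ell(y,u)=\phi(u-y)$ satisfies Assumption 1. We have $\phi'(-1)=-1$ and $\phi'(1)=1-2\chi$ for some $\chi\in(0,a^2/16]$.

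Let $y=\pm1$ be uniform and $x=(ay,\sqrt\sigma)\in\mathbb R^2$, where $\sigma\lesssim1/T$ is chosen below. Then $\Sigma=\operatorname{diag}(a^2,\sigma)$ and $y=\langle w^*,x\rangle$ with $w^*=(1/a,0)$. Assumptions 2 and 4 hold with $\xi=0$, $h=1$, $R=a^{-2r}$ and $c_\gamma=2$.

With probability at least $3/4$, the mean label satisfies $|\bar y|\le2/\sqrt n$. We work on this event. Since $-\phi'(-y)=y+\chi(1-y)$, the first step gives
$$\Delta:=\hat w_1-w^*=\Big(a(1-\chi+\chi\bar y)-\frac1a,\ \ \sqrt\sigma\,\big(\chi+(1-\chi)\bar y\big)\Big).$$
As $\sigma$ and $\bar y$ tend to zero, $\|x\|\|\Delta\|$ tends to $1-a^2(1-\chi)$. So $\|x\|\|\Delta\|\le1-a^2/4$ for large $T$.

As long as the later gradients are evaluated where $\phi$ is quadratic, we have
$$\hat w_s-w^*=G_{s,1}(\hat\Sigma)\Delta,\qquad\hat v_s-w^*=(I-\hat\Sigma)^{-1}G_{s+1,1}(\hat\Sigma)\Delta.$$
The last operator is the identity for $s=1$. By (18), it has norm at most one for $s\ge2$. By induction, all later gradients are therefore evaluated in the quadratic region, and both formulas hold for every $s\ge1$.

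The matrix $\hat\Sigma$ has diagonal $(a^2,\sigma)$ and off-diagonal entry $a\sqrt\sigma\,\bar y$. Its smaller eigenvalue is $\hat\sigma=\sigma(1+O(1/n))$, with eigenvector $(O(\sqrt{\sigma/n}),1)$. The component of $\Delta$ in this direction is $\gtrsim\sqrt\sigma$. Since $\phi(u)\ge u^2/4$ and $\hat\Sigma\preceq2\Sigma$,
$$\mathcal R(\hat w_T)\gtrsim\sigma^2\,G_{T,1}(\hat\sigma)^2.$$

If $q\ge1$, take $\sigma=\epsilon/T^2$ for a small constant $\epsilon$. Then $G_{T,1}(\hat\sigma)\ge1/2$ by (7), and $\mathcal R(\hat w_T)\gtrsim T^{-4}$.

If $q<1$, take $\sigma=\sin^2\theta$, with $\theta\in[T^{-1/2},T^{-1/2}+\pi/T]$ chosen so that $|\cos\Theta_T(\theta)|=1$. Passing from $\sigma$ to $\hat\sigma$ changes the phase by $O(\sqrt T/n)$. So (19) applies, and $\mathcal R(\hat w_T)\gtrsim T^{-2-2q}$.

In both cases the bound is of order $T^{-2p(1)}$. ∎
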